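# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE AUGMENTED LAGRANGIAN AFFINE SCALING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Wang and Zhang for their augmented Lagrangian affine scaling (ALAS) method. The assumptions are theirs: Lipschitz continuous first derivatives, and an infinite run with bounded iterates and bounded Hessian approximations. After division by the penalty parameter, one monotone sequence and one trust region lemma serve for both bounded and unbounded penalty parameters. In the bounded case every accumulation point is a KKT point; the original proof needed least squares multipliers for this conclusion. In the unbounded case every accumulation point is stationary for the constraint violation. If, in addition, the violation tends to zero, then the stationarity residual tends to zero along a subsequence, and any limit of such a subsequence that satisfies the constant positive linear dependence (CPLD) condition is a KKT point. An example shows that the restriction to such subsequences is necessary.

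**Key words.** augmented Lagrangian, affine scaling, trust region, global convergence, constant positive linear dependence

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

This paper concerns the nonlinear program

$$\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous first derivatives.

Classical augmented Lagrangian methods approximately solve a nonlinear subproblem between parameter updates. For equality constraints, Wang and Yuan [12] instead take one trust region step on a quadratic model. Related methods are due to Curtis, Jiang and Robinson [6] and to Kou, Chen, Dai and Han [8]. Wang and Zhang [13] combined the approach of [12] with the affine scaling of Coleman and Li [5] to obtain the ALAS method for (1.1).

The global convergence theorem for ALAS has three parts [13, Theorems 3.5, 3.8 and 3.13], and we know of no proof other than the original one. That proof passes from a lower limit to a limit three separate times, each time through a pair of interlaced subsequences. It also uses a summation by parts, a Lipschitz estimate for the multiplier residual, and an auxiliary feasibility subproblem.

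Our contributions are as follows. First, we prove all three parts under the original assumptions without these devices. The main step is a single statement, Lemma 3.3, which holds whatever the penalty parameters do. Second, for bounded penalty parameters we show that every accumulation point is a KKT point under either multiplier update of ALAS. For the first order update, [13] obtains only one such point (see Remark 3.6 there). Third, we determine the scope of the last part. The text introducing [13, Theorem 3.13], and its proof, concern a limit of iterates whose stationarity residual tends to zero, and this is what we prove. Read in isolation, the printed statement would apply to every accumulation point satisfying CPLD. We show that this reading is false. The separate question of when the penalty parameters stay bounded [13, Section 4] is not treated here.

The tools have precedents. Dividing a merit function by its penalty parameter is a known device [4, 6], and weighted sums of this kind appear in [12, 13]. Continuity of the scaled gradient is familiar in affine scaling; see, e.g., [7]. Lemma 3.3 adapts the classical trust region argument for a fixed objective; see Burke, Moré and Toraldo [3], [10, Chapter 4], and, for a recent abstract treatment, Manns [9]. The CPLD condition is due to Qi and Wei [11]. The Carathéodory argument that exploits it is the standard one [1, 2, 13], and is included for completeness.

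Section 2 states the method, Section 3 proves its convergence, Section 4 gives the example, and Section 5 concludes.

**Notation.** Norms are Euclidean, and $e_j$ is the $j$-th coordinate vector. We write $w^+=\max\{w,0\}$ and $w^-=(-w)^+$ componentwise. The gradient of $f$ is $g$ and the Jacobian of $c$ is $A$. A subscript $k$ on $f,g,c,A$ means evaluation at $x_k$, and $x_{ki}$ is the $i$-th component of $x_k$.

## 2. The augmented Lagrangian affine scaling method

### 2.1. The scaled gradient

For $x\ge0$ and $w\in\mathbb R^n$, let $D(x,w)$ be the diagonal matrix whose $i$-th entry is $\sqrt{x_i}$ if $w_i>0$ and $1$ otherwise. Put $\Phi(x,w)=D(x,w)w$, so that

$$\Phi_i(x,w)=\sqrt{x_i}\,w_i^+-w_i^-. \tag{2.1}$$

Although $D$ is discontinuous, $\Phi$ is continuous, and it is positively homogeneous in $w$. Moreover,

$$\Phi(x,w)=0\iff w\ge0\ \text{and}\ x^{\mathsf T}w=0\iff (x-w)^+=x. \tag{2.2}$$

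Thus $x\ge0$ is a KKT point of (1.1) exactly when $c(x)=0$ and $\Phi(x,g(x)-A(x)^{\mathsf T}\lambda)=0$ for some $\lambda$. It is a KKT point of

$$\min\ \|c(x)\|^2\quad\text{s.t.}\quad x\ge0 \tag{2.3}$$

exactly when $\Phi(x,A(x)^{\mathsf T}c(x))=0$.

### 2.2. Algorithm description

Define

$$\mathcal L(x;\lambda,\sigma)=f(x)-\lambda^{\mathsf T}c(x)+\tfrac\sigma2\|c(x)\|^2,\qquad \psi(x,\lambda)=\|(x-g(x)+A(x)^{\mathsf T}\lambda)^+-x\|^2 .$$

The following is Algorithm 1 of [13], with its steps regrouped. The penalty parameter can change within an iteration, so we write $\hat\sigma_k$ for its value on entry and $\sigma_k$ for the value used to compute the step.

**Algorithm ALAS.**

**Step 0.** Choose $x_0\ge0$, a matrix $B_0$, and constants $\hat\sigma_0,\Delta_0,\Delta_{\max},\delta,R>0$, $\ \beta,\bar\beta\in(0,1)$, $\ \theta_1,\theta_2>1$ and $0<\eta<\eta_1<\frac12$. Choose a box $\Lambda=[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}<0<\lambda_{\max}$. Set $R_0=\max\{\|c_0\|,R\}$, and let $\lambda_0$ be the projection onto $\Lambda$ of a minimizer of $\psi(x_0,\cdot)$. For $k=0,1,\dots$, perform Steps 1–5.

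**Step 1.** Compute the stationarity residual $r_k=\|\Phi(x_k,\nabla_x\mathcal L(x_k;\lambda_k,\hat\sigma_k))\|$. Stop if $r_k=0$ and $c_k=0$.

**Step 2.** Let $\sigma_k$ be the first of $\hat\sigma_k,\theta_1\hat\sigma_k,\theta_1^2\hat\sigma_k,\dots$ for which $\bar g_k:=\nabla_x\mathcal L(x_k;\lambda_k,\sigma_k)$ satisfies $\Phi(x_k,\bar g_k)\ne0$. Set $D_k=D(x_k,\bar g_k)$.

**Step 3.** Let

$$q_k(s)=\bar g_k^{\mathsf T}s+\tfrac12s^{\mathsf T}(B_k+\sigma_kA_k^{\mathsf T}A_k)s,$$

$$\Omega_k=\{d:\ \|d\|\le\Delta_k,\ \ x_k+D_kd\ge0,\ \ d_i=0\text{ if }[D_k]_{ii}=0\}.$$

Find $d_k\in\Omega_k$ with

$$\mathrm{Pred}_k:=-q_k(D_kd_k)\ \ge\ \bar\beta\max_{d\in\Omega_k}\,[-q_k(D_kd)]. \tag{2.4}$$

Set $\mathrm{Ared}_k=\mathcal L(x_k;\lambda_k,\sigma_k)-\mathcal L(x_k+D_kd_k;\lambda_k,\sigma_k)$ and $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$.

**Step 4 (rejection).** If $\rho_k<\eta$, keep $x_k,\lambda_k,R_k,B_k$, and set $\hat\sigma_{k+1}=\sigma_k$ and $\Delta_{k+1}=\|d_k\|/4$.

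**Step 5 (acceptance).** If $\rho_k\ge\eta$, set $x_{k+1}=x_k+D_kd_k$, make the following updates, and choose $B_{k+1}$.

(a) If $\|c_{k+1}\|\le R_k$, set $R_{k+1}=\beta R_k$, and let $\lambda_{k+1}$ be the projection onto $\Lambda$ of either a minimizer of $\psi(x_{k+1},\cdot)$ or the vector $\lambda_k-\sigma_kc_{k+1}$. Otherwise keep $R_k$ and $\lambda_k$.

(b) Set $\hat\sigma_{k+1}=\theta_2\sigma_k$ if

$$\mathrm{Pred}_k<\frac{\delta}{\sigma_k}\min\{\Delta_k\|c_k\|,\|c_k\|^2\}, \tag{2.5}$$

and $\hat\sigma_{k+1}=\sigma_k$ otherwise.

(c) Set

$$\Delta_{k+1}=\begin{cases}\min\{\max\{\Delta_k,1.5\|d_k\|\},\Delta_{\max}\},&\rho_k\ge1-\eta_1,\\ \Delta_k,&\eta_1\le\rho_k<1-\eta_1,\\ \max\{0.5\Delta_k,0.75\|d_k\|\},&\eta\le\rho_k<\eta_1.\end{cases}$$

A stop in Step 1 returns a KKT point of (1.1). If Step 2 never ends, then $c_k\neq0$, and dividing by the trial penalty parameter and passing to the limit gives $\Phi(x_k,A_k^{\mathsf T}c_k)=0$. In that case $x_k$ is an infeasible KKT point of (2.3). As in [13], we assume from now on that neither event occurs, so the run is infinite.

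## 3. Global convergence

The assumptions of [13] are in force throughout this section.

**AS.1** *The functions $f$ and $c$ have Lipschitz continuous first derivatives.*

**AS.2** *The sequences $\{x_k\}$ and $\{B_k\}$ are bounded.*

By construction, $\{\sigma_k\}$ is nondecreasing, and $\{\lambda_k\}$, $\{R_k\}$, $\{\Delta_k\}$ and $\{D_k\}$ are bounded. Let $\mathcal S=\{k:\rho_k\ge\eta\}$ be the set of successful iterations. We work with the normalized quantities

$$a_k=\frac{\mathrm{Ared}_k}{\sigma_k},\qquad p_k=\frac{\mathrm{Pred}_k}{\sigma_k},\qquad u_k=\frac{D_k\bar g_k}{\sigma_k}=\Phi\Big(x_k,\frac{\bar g_k}{\sigma_k}\Big),\qquad \chi_k=\|u_k\|>0 .$$

They obey the usual trust region estimates, with constants that do not depend on $\sigma_k$.

**Lemma 3.1.** *Under AS.1–AS.2, there are $M,\kappa>0$ such that, for all $k$,*

$$p_k\le\chi_k\Delta_k+M\Delta_k^2,\qquad |a_k-p_k|\le M\|d_k\|^2, \tag{3.1}$$

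$$p_k\ge\kappa\chi_k\min\{\chi_k,\Delta_k\}. \tag{3.2}$$

*Proof.* We have $q_k(D_kd)/\sigma_k=u_k^{\mathsf T}d+\frac12d^{\mathsf T}H_kd$, where $H_k=D_k(B_k/\sigma_k+A_k^{\mathsf T}A_k)D_k$ is bounded. The gradients of the functions $\mathcal L(\cdot\,;\lambda_k,\sigma_k)/\sigma_k$ have a common Lipschitz constant on a ball containing all iterates and trial points. Hence both $p_k$ and $a_k$ equal $-u_k^{\mathsf T}d_k+O(\|d_k\|^2)$, uniformly in $k$. This gives (3.1).

Let $M_1\ge1$ bound all $\|H_k\|$ and $\|\bar g_k\|/\sigma_k$, and take $d=-tu_k$ with $t=\min\{1/M_1,\Delta_k/\chi_k\}$. The $i$-th component of $x_k+D_kd$ equals $x_{ki}(1-t\bar g_{ki}/\sigma_k)\ge0$ if $\bar g_{ki}>0$, and is at least $x_{ki}$ otherwise. So $d\in\Omega_k$, and (2.4) gives

$$p_k\ge\bar\beta\big(t-\tfrac12M_1t^2\big)\chi_k^2\ge\tfrac12\bar\beta t\chi_k^2 .$$

This implies (3.2) with $\kappa=\bar\beta/(2M_1)$. □

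The next lemma absorbs all changes of the multipliers and the penalty parameter into one monotone sequence.

**Lemma 3.2.** *Under AS.1–AS.2, $\sum_{k\in\mathcal S}p_k<\infty$. If $\sigma_k\to\infty$, then $\{\|c_k\|\}$ converges.*

*Proof.* Let $C=\|\lambda_{\max}-\lambda_{\min}\|/(1-\beta)$ and

$$F_k=f_k-\lambda_k^{\mathsf T}c_k+CR_k+C_0,\qquad V_k=\frac{F_k}{\sigma_k}+\frac12\|c_k\|^2,$$

where the constant $C_0$ makes the bounded sequence $\{F_k\}$ nonnegative. The multiplier changes only when $\|c_{k+1}\|\le R_k$, and then $R_{k+1}=\beta R_k$. Therefore, for all $k$,

$$(\lambda_k-\lambda_{k+1})^{\mathsf T}c_{k+1}\le C(R_k-R_{k+1}).$$

Together with $F_{k+1}/\sigma_{k+1}\le F_{k+1}/\sigma_k$, this gives

$$V_k-V_{k+1}\ \ge\ \frac{\mathcal L(x_k;\lambda_k,\sigma_k)-\mathcal L(x_{k+1};\lambda_k,\sigma_k)}{\sigma_k}.$$

The right side is at least $\eta p_k$ for $k\in\mathcal S$, and is zero otherwise. As $V_k\ge0$, the series converges and so does $\{V_k\}$. If $\sigma_k\to\infty$, then $V_k-\frac12\|c_k\|^2\to0$. □

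We now come to the main step.

**Lemma 3.3.** *Under AS.1–AS.2, for every accumulation point $x^*$ of $\{x_k\}$ there is an infinite set $\mathcal K\subseteq\mathcal S$ along which $x_k\to x^*$ and $\chi_k\to0$.*

*Proof.* It suffices to prove

$$\liminf_{k\to\infty}\,(\|x_k-x^*\|+\chi_k)=0. \tag{3.3}$$

Indeed, a rejection changes neither $x_k$ nor $\chi_k>0$. So (3.3) forces $\mathcal S$ to be infinite, and each index can be replaced by the first successful index at or after it.

If (3.3) fails, there are $\epsilon>0$ and $k_0$ such that $\chi_k\ge\epsilon$ on the set $\mathcal N=\{k\ge k_0:\|x_k-x^*\|<\epsilon\}$. By (3.2) and the boundedness of $\{\Delta_k\}$, there is $\gamma>0$ with

$$p_k\ge\gamma\Delta_k\qquad(k\in\mathcal N). \tag{3.4}$$

Lemma 3.2 now gives $\sum_{k\in\mathcal N\cap\mathcal S}\Delta_k<\infty$, and hence $\sum_{k\in\mathcal N}\|x_{k+1}-x_k\|<\infty$. Since $x^*$ is an accumulation point, some $l\in\mathcal N$ satisfies

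$$\|x_l-x^*\|+\sum_{k\in\mathcal N,\ k\ge l}\|x_{k+1}-x_k\|<\epsilon .$$

By induction, every $k\ge l$ lies in $\mathcal N$. It follows that $\liminf\Delta_k=0$: either $\mathcal S$ is infinite and $\sum_{k\in\mathcal S}\Delta_k<\infty$, or $\Delta_{k+1}\le\Delta_k/4$ for all large $k$.

On the other hand, let $k\ge l$. If $\rho_k\ge\eta_1$, then $\Delta_{k+1}\ge\min\{\Delta_k,\Delta_{\max}\}$. If $\rho_k<\eta_1<\frac12$, then (3.4) and (3.1) give

$$\tfrac12\gamma\|d_k\|\le\tfrac12p_k<p_k-a_k\le M\|d_k\|^2,$$

so $\Delta_{k+1}\ge\|d_k\|/4>\gamma/(8M)$. Thus $\Delta_k\ge\min\{\Delta_l,\Delta_{\max},\gamma/(8M)\}$ for all $k\ge l$, a contradiction. □

### 3.1. Convergence when the penalty parameters are bounded

The following theorem contains Lemma 3.3 and Theorem 3.5 of [13].

**Theorem 3.4.** *Suppose that AS.1–AS.2 hold and $\{\sigma_k\}$ is bounded. Then $c_k\to0$, $\liminf\|D_k\bar g_k\|=0$, and every accumulation point of $\{x_k\}$ is a KKT point of (1.1). If, moreover, $\lambda_k$ minimizes $\psi(x_k,\cdot)$ over $\mathbb R^m$ for all large $k$, then $D_k\bar g_k\to0$.*

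*Proof.* Each increase multiplies the penalty parameter by at least $\min\{\theta_1,\theta_2\}$. So, for large $k$, it has a constant value $\sigma$, and (2.5) fails whenever $k\in\mathcal S$. Let $x^*$ be an accumulation point and take $\mathcal K$ from Lemma 3.3. Along $\mathcal K$ we have $\|D_k\bar g_k\|=\sigma_k\chi_k\to0$.

Suppose $c(x^*)\neq0$. The failure of (2.5) and the boundedness of $\{\Delta_k\}$ give $p_k\ge\gamma\Delta_k$ for some $\gamma>0$ and all large $k\in\mathcal K$. Then $\Delta_k\to0$ along $\mathcal K$ by Lemma 3.2, and (3.1) yields the contradiction $\gamma\le\chi_k+M\Delta_k\to0$. So every accumulation point is feasible, and $c_k\to0$.

Let $\lambda^*$ be an accumulation point of $\{\lambda_k\}_{k\in\mathcal K}$. Continuity of $\Phi$ gives $\Phi(x^*,g(x^*)-A(x^*)^{\mathsf T}\lambda^*)=0$, so $x^*$ is a KKT point.

For the last assertion, take any subsequence along which $(x_k,\lambda_k)$ converges, say to $(x^*,\bar\lambda)$. Let $\lambda^*$ be a KKT multiplier at $x^*$. Then $\psi(x_k,\lambda_k)\le\psi(x_k,\lambda^*)\to0$, so $\psi(x^*,\bar\lambda)=0$. By (2.2),

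$$D_k\bar g_k\to\Phi(x^*,g(x^*)-A(x^*)^{\mathsf T}\bar\lambda)=0$$

along this subsequence. Since $\{(x_k,\lambda_k)\}$ is bounded, the whole sequence $\{D_k\bar g_k\}$ tends to zero. □

### 3.2. Convergence when the penalty parameters are unbounded

The next theorem contains Lemma 3.7 and Theorem 3.8 of [13].

**Theorem 3.5.** *Suppose that AS.1–AS.2 hold and $\sigma_k\to\infty$. Then $\lim\|c_k\|$ exists, and every accumulation point of $\{x_k\}$ is a KKT point of (2.3).*

*Proof.* The limit exists by Lemma 3.2. Given an accumulation point $x^*$, take $\mathcal K$ from Lemma 3.3. Along $\mathcal K$,

$$\bar g_k/\sigma_k=(g_k-A_k^{\mathsf T}\lambda_k)/\sigma_k+A_k^{\mathsf T}c_k\to A(x^*)^{\mathsf T}c(x^*).$$

Hence $\|\Phi(x^*,A(x^*)^{\mathsf T}c(x^*))\|=\lim_{k\in\mathcal K}\chi_k=0$. □

It remains to consider the case $c_k\to0$.

**Definition 3.6.** Let $x^*$ be feasible and $\mathcal A_*=\{j:x_j^*=0\}$. The *CPLD condition* holds at $x^*$ if the following is true for all $\mathcal I\subseteq\{1,\dots,m\}$ and $\mathcal J\subseteq\mathcal A_*$. Whenever

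$$\sum_{i\in\mathcal I}\alpha_i\nabla c_i(x^*)+\sum_{j\in\mathcal J}\nu_je_j=0$$

with all $\nu_j\ge0$ and not all coefficients zero, the vectors $\nabla c_i(x)$, $i\in\mathcal I$, and $e_j$, $j\in\mathcal J$, are linearly dependent for every $x$ near $x^*$.

Our last theorem gives Lemma 3.9 and Theorem 3.13 of [13], in the sense explained in the introduction. Note that $r_k=0$ if Step 2 increases the penalty parameter, and $r_k=\|D_k\bar g_k\|$ otherwise. Part (ii) therefore also covers every subsequence along which $D_k\bar g_k\to0$.

**Theorem 3.7.** *Suppose that AS.1–AS.2 hold, $\sigma_k\to\infty$ and $c_k\to0$.*

*(i) The residual $r_k$ tends to zero along the infinite set $\mathcal T=\{k:\hat\sigma_{k+1}>\hat\sigma_k\}$.*

*(ii) If $x_k\to x^*$ and $r_k\to0$ along some subsequence, and CPLD holds at $x^*$, then $x^*$ is a KKT point of (1.1). In particular, this applies to every accumulation point of $\{x_k\}_{k\in\mathcal T}$ at which CPLD holds.*

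*Proof.* (i) Let $k\in\mathcal T$ with $r_k\neq0$. Then $r_k=\sigma_k\chi_k$ and (2.5) holds. Multiplying (3.2) by $\sigma_k^2$ gives

$$\kappa\,r_k\min\{r_k,\sigma_k\Delta_k\}<\delta\min\{\Delta_k\|c_k\|,\|c_k\|^2\}.$$

So either $\kappa r_k^2<\delta\|c_k\|^2$ or $\kappa\sigma_kr_k<\delta\|c_k\|$. Since $c_k\to0$, the claim follows.

(ii) We work along the given subsequence. Put $y_k=\lambda_k-\hat\sigma_kc_k$ and $w_k=g_k-A_k^{\mathsf T}y_k$, so that $\Phi(x_k,w_k)\to0$. By (2.1), $w_k^-\to0$, and $w_{kj}^+\to0$ for $j\notin\mathcal A_*$. Hence

$$v_k:=A_k^{\mathsf T}y_k+\sum_{j\in\mathcal A_*}w_{kj}^+e_j\ \to\ g(x^*).$$

Each $v_k$ is a nonnegative combination of the vectors $\pm\nabla c_i(x_k)$ and $e_j$, $j\in\mathcal A_*$. By Carathéodory's theorem for cones, it is a nonnegative combination of a linearly independent subfamily. Passing to a subsequence, we may assume that the indices and signs in this subfamily do not depend on $k$. Let $G(x)$ be the matrix with the corresponding columns at $x$. Then $v_k=G(x_k)z_k$ with $z_k\ge0$.

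If $\|z_k\|\to\infty$, any accumulation point $z$ of $z_k/\|z_k\|$ satisfies $G(x^*)z=0$, $z\ge0$ and $z\ne0$. CPLD then makes the columns of $G(x_k)$ dependent for large $k$, a contradiction. So $\{z_k\}$ has an accumulation point $z^*\ge0$, and $g(x^*)=G(x^*)z^*$. Since $x^*$ is feasible, this is the KKT condition. □

**Remark 3.8.** The step condition (2.4) was used only to obtain the Cauchy decrease (3.2). The formulas for $\lambda_{k+1}$ in Step 5(a) were used only through the fact that $\lambda_{k+1}\in\Lambda$. The three theorems therefore hold for any steps in $\Omega_k$ satisfying (3.2), and for any choice of $\lambda_{k+1}\in\Lambda$ in Step 5(a).

## 4. An accumulation point that is not a KKT point

The following example is not needed for the proofs above. It shows that the hypothesis $r_k\to0$ in Theorem 3.7(ii) cannot be dropped.

**Proposition 4.1.** *There are a smooth problem (1.1) with $n=m=1$ and a run of ALAS with exact Lagrangian Hessians such that AS.1–AS.2 hold, $\sigma_k\to\infty$ and $c_k\to0$, but some accumulation point satisfies CPLD and is not a KKT point.*

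*Proof.* Let $\varphi$ be a smooth function that is supported in $[-1,1]$ and equals $1$ near $0$. With $\xi_j=1/(j+4)$, define

$$f(x)=x,\qquad c(x)=\sum_{j\ge0}2^{-j}(1-x+\xi_j)\,\varphi\big((j+5)^2(x-\xi_j)\big).$$

The series and each of its differentiated series converge uniformly, so $c$ is smooth with bounded derivatives. The support of the $j$-th term lies in $(0,\frac12)$ and contains no $\xi_i$ with $i\ne j$. Hence

$$c(\xi_j)=2^{-j},\qquad c'(\xi_j)=-2^{-j},\qquad c=0\ \text{ on }[\tfrac12,\infty).$$

The point $x=1$ is feasible, and it satisfies CPLD because $c'$ vanishes near it. It is not a KKT point, because $f'(1)=1$.

Take $x_0=\hat\sigma_0=\Delta_0=\Delta_{\max}=\delta=1$, $\ R=\beta=\bar\beta=\frac12$, $\ \theta_1=4$, $\ \eta_1=\frac14$ and $B_k=0$. The remaining parameters are arbitrary. As $\psi(1,\cdot)$ is constant, we may take $\lambda_0=0$. We show by induction that iteration $2j$ starts with

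$$x=1,\qquad\lambda=0,\qquad\hat\sigma=4^j,\qquad\Delta=1,\qquad R_{2j}=2^{-j-1}.$$

*Iteration $2j$.* Here $\bar g=D=1$ and $q(s)=s$, so the best model reduction is $1$. The step $d=\xi_j-1$ has $\mathrm{Pred}=1-\xi_j\ge\frac34$, so it satisfies (2.4). Also $\mathrm{Ared}=\frac12-\xi_j$, so $\rho\ge\frac13$. The step is accepted and $\Delta$ stays $1$. The multiplier is not updated, since $c(\xi_j)>R_{2j}$. The test (2.5) fails, since $c(1)=0$.

*Iteration $2j+1$.* At $x=\xi_j$ we have $\nabla_x\mathcal L(\xi_j;0,4^j)=0$, so Step 2 sets $\sigma=4^{j+1}$. Now $\bar g=-3$, $D=1$ and $q(s)=-3s+2s^2$, whose best reduction is $\frac98$. The step $d=1-\xi_j$ has

$$\mathrm{Pred}=1+\xi_j-2\xi_j^2\ge1,\qquad \mathrm{Ared}=1+\xi_j\ge\mathrm{Pred}.$$

It satisfies (2.4) and is accepted, $\Delta$ stays $1$, and (2.5) fails. The new iterate is $1$, so the threshold $R_{2j+1}$ is halved, and both multiplier rules allow $\lambda=0$. This completes the induction.

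Thus $x_{2j}=1$ for all $j$, while $\sigma_k\to\infty$ and $c_k\to0$. Since $\lambda_k=0$ and $f$ is linear, $B_k=0$ is the exact Hessian of the Lagrangian. □

In this run $\mathcal T$ consists of the odd indices, and along it the iterates tend to the solution $x=0$. Also $|D_k\bar g_k|\in\{1,3\}$ for every $k$. So the residual in Theorem 3.7(i), as in [13, Lemma 3.9], must be the one computed before Step 2 raises the penalty parameter.

## 5. Conclusion

Under AS.1–AS.2, every accumulation point of ALAS is approached by successful iterates whose scaled gradient, divided by the penalty parameter, tends to zero. For bounded penalty parameters, this fact and the penalty test give the KKT conditions of (1.1). For unbounded ones, it gives the KKT conditions of (2.3). When the penalty parameters diverge and the violation vanishes, CPLD yields KKT points as limits of the iterates at which the penalty parameter increases, but other accumulation points may fail to be KKT points.
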